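# Consistent estimation of a doubly-periodic Poisson intensity with incommensurate periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmers, Mangku and Zitikis estimated a Poisson intensity that is the product of a short-term and a long-term periodic factor, the long period being a multiple of the short one. Their consistency theorem requires only integrability of the short-term factor. We ask how much integrability is needed for consistency at almost every point when the periods are known but have an irrational ratio. An estimator that is consistent for all pairs of factors in $L^p\times L^q$ exists if and only if $1/p+1/q\le1$. If a null set of phases of the two cycles may be excluded, the kernel estimator is consistent for all factors in $L(\log L)^b$ if and only if $b\ge1$, for every admissible bandwidth. With the same kind of exclusion, a new, recursively trimmed estimator is strongly consistent for all integrable factors.

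*Keywords and phrases:* Poisson process, doubly-periodic intensity, incommensurate periods, consistency, kernel estimator, trimming, Lorenz curve, ergodic theorem.

## 1 Introduction and the model

Lu and Garrido (2005) modelled hurricane arrivals by a Poisson process with intensity $\lambda=\lambda_S\lambda_L$, where $\lambda_S$ has a short period $\tau$ and $\lambda_L$ has a long period $T$. Helmers, Mangku and Zitikis (2007) gave a non-parametric estimator for this model when $T/\tau$ is an integer and $\lambda_L$ is a step function. As in their work on a single period (Helmers, Mangku and Zitikis, 2003), no smoothness is needed: a locally integrable intensity is estimated consistently at every Lebesgue point, and hence almost everywhere.

Two cycles with different physical causes need not have commensurate periods. If $T/\tau$ is rational, then $\lambda$ is periodic and the single-period theory applies to it, whatever the two factors are. If $T/\tau$ is irrational, the intensity in general never repeats. *Is integrability of the factors then still enough for consistent estimation, and if not, what is?*

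We show that the answer depends on whether consistency is required for every phase of the two cycles or only for almost every phase. For two factors from the same class, it is as follows.

* For every phase, the threshold in the $L^p$ scale is $L^2$, and no estimator goes below it.
* For almost every phase, the threshold for the kernel estimator is $L\log L$.
* For almost every phase, $L^1$ is enough for a different estimator.

Poisson intensities with incommensurate frequencies have been studied by Shao and Lii (2011) and Chen, Lee and Negahban (2019), who treat finite sums of sinusoids. Hall and Yin (2003) treat sums of smooth periodic functions in regression. These authors also estimate the frequencies, which we do not, but their assumptions exclude the effects found here.

The closest negative results concern density estimation from ergodic sequences. There the kernel estimator is not universally consistent (Györfi and Lugosi, 1992), and neither is any other (Adams and Nobel, 1998; Nobel, Morvai and Kulkarni, 1998). We borrow the diagonal scheme of the last two papers. They are free to design the dependence in the data, whereas our process is Poisson, with prescribed periods.

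On the analytic side, Reinhold (2000) studied ergodic averages smoothed over shrinking intervals. The class $L\log L$ is familiar from differentiation by rectangles (Jessen, Marcinkiewicz and Zygmund, 1935; Stokolos, 1988). Our counterexamples must in addition be products of two periodic functions.

We now specify the model. Take $\tau$ as the unit of time, and assume throughout that $\alpha=1/T>0$ is known and irrational. Let $f,g\ge0$ be integrable Borel functions on $\mathbf T=\mathbf R/\mathbf Z$ with means $\bar f,\bar g>0$, and put $\theta=\bar f\bar g$. The Poisson process $X$ has intensity

$$\lambda(s)=f(s+\psi)\,g(\alpha s+\phi),\qquad s\in\mathbf R, \tag{1.1}$$

where $\psi,\phi\in\mathbf T$ are the *phases* of the two cycles when observation begins. By Fubini's theorem, $\lambda$ is locally integrable for almost all phases. We write $\Lambda(A)=\int_A\lambda$.

One realization is observed in $W_n=[0,n)$. An estimator $\lambda_n^*(s)$ is a jointly measurable function of $s$, of this observation, and possibly of independent auxiliary randomness. It is *consistent* if $\lambda_n^*(s)\to_{\mathbf P}\lambda(s)$ for almost every $s$. It is *strongly consistent* if the convergence is almost sure for almost every $s$. A function $g\ge 0$ belongs to $L(\log L)^b$ if $g\log^b(e+g)$ is integrable.

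Section 2 introduces two estimators, and Section 3 states the results. Section 4 collects the lemmas needed for the proofs in Section 5.

## 2 Constructing the estimators

Folding the data with one period should average out the other factor. Let the bandwidth be *admissible*, meaning that $h_n\to0$ and $nh_n\to\infty$. For $P\in\{1,T\}$, $N=\lfloor n/P\rfloor$ and $s\in[0,P)$, consider

$$\frac1{2Nh_n}\sum_{j=0}^{N-1}X\big((s+jP+[-h_n,h_n])\cap W_n\big), \tag{2.2}$$

extended to all $s$ with period $P$. Call this $\widehat\lambda_{S,n}(s)$ when $P=1$ and $\widehat\lambda_{L,n}(s)$ when $P=T$. The respective targets are $f(s+\psi)\bar g$ and $g(\alpha s+\phi)\bar f$. This suggests the *kernel estimator*

$$\widehat\lambda_n(s)=\frac{\widehat\lambda_{S,n}(s)\,\widehat\lambda_{L,n}(s)}{\widehat\theta_n},\qquad \widehat\theta_n=\frac{X(W_n)}n. \tag{2.3}$$

Estimators are set to zero where they are undefined.

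In some borderline cases we use a further condition on the bandwidth. With $\|\cdot\|$ denoting distance to the nearest integer, it reads

$$\sup_y\#\{0\le j<n:\|y+ja\|\le h_n\}=\mathcal O(nh_n)\quad\text{for } a=\alpha \text{ and } a=1/\alpha. \tag{2.4}$$

This holds if the discrepancies of the two sequences are $\mathcal O(h_n)$. It therefore holds for every irrational $\alpha$ if $h_n\to0$ slowly enough. It also holds for almost every $\alpha$ if $h_n=n^{-\gamma}$ with $0<\gamma<1$ (Kuipers and Niederreiter, 1974, Chapter 2).

We shall see that (2.2) can overshoot, because a small amount of intensity mass can distort it at many different scales. Our second estimator deletes such mass at the first scale where it is noticed, in the spirit of the stopping rule of Calderón and Zygmund (1952). It is built in four steps.

*Splitting.* Give the points of $X$ independent labels, with label $k\ge1$ having probability $2^{-k}$. Let $X_k(A)$ be $2^k$ times the number of points in $A$ with label $k$.

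*Cells.* Let $\xi_0,\xi_1,\dots$ be independent and uniform on $\{0,\dots,7\}$, and put $\zeta_k=\sum_{i<k}\xi_i8^i$. The *blocks* of level $k$ are the sets $\zeta_k+8^ki+\{0,\dots,8^k-1\}$, $i\in\mathbf Z$. They form nested partitions of $\mathbf Z$ whose joint law is invariant under integer shifts.

A *cell* of level $k$ is a set $R=I+J$, where $I\subset[0,1)$ is a half-open dyadic interval of length $2^{-k}$ and $J$ is a block of level $k$. Thus $|R|=4^k$. For $s\in[0,1)$, let $R_k(s)$ be the cell of level $k$ containing $s+8^k$. It lies in $[0,2\cdot8^k)$.

*Deletion.* Fix a threshold $c>0$ and a starting level $m\ge1$, and put $B_{m-1}^{c,m}=\emptyset$. For $k\ge m$, call a cell $R$ of level $k$ *flagged* if

$$X_k(R\setminus B_{k-1}^{c,m})>c\,4^k. \tag{2.5}$$

Let $B_k^{c,m}$ be the union of $B_{k-1}^{c,m}$ and the flagged cells of level $k$. A lower-level cell $I'+J'$ that meets $R=I+J$ has $I'\supset I$ and $J'\subset J$. Hence, for any $s\in I$,

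$$R\cap B_{k-1}^{c,m}=I+\{j\in J:s+j\in B_{k-1}^{c,m}\}, \tag{2.6}$$

and this set can be computed from the labelled points in $[0,1)+J$.

*Correction.* Deletion may remove the times at which $g$ is largest. We allow for the worst such loss by means of the Lorenz curve. For a probability density $u$ on $\mathbf T$, this is

$$\ell_u(v)=\inf\Big\{\int_Au:|A|=v\Big\},\qquad 0\le v\le1.$$

Form the histogram density, with $2^k$ equal bins, of the values $\alpha t \bmod 1$ over the points $t$ of $X$ in $[0,8^k)$. Use the uniform density if there are no such points. Let $\widehat\ell_k$ be its Lorenz curve. With $c_1,c_2,\dots$ enumerating the positive rationals, define

$$\widetilde f_k(s)=\min_V\frac{4^{-k}X_k(V)}{\widehat\ell_k(4^{-k}|V|)}. \tag{2.7}$$

The minimum is over those sets $V=R_k(s)\setminus B_{k-1}^{c_i,m}$, $1\le i,m\le k$, for which the denominator is at least $1/2$. The choice $m=k$ always qualifies.

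Put $\widetilde\lambda_{S,n}(s)=\widetilde f_k(s\bmod1)$, where $k$ is the largest level for which $[0,2\cdot8^k)$ has been observed. Define $\widetilde\lambda_{L,n}$ by the same procedure with $T$ as the unit of time and $1/\alpha$ in place of $\alpha$, converting back to the original unit at the end. The *trimmed estimator* is

$$\widetilde\lambda_n(s)=\widetilde\lambda_{S,n}(s)\,\widetilde\lambda_{L,n}(s)/\widehat\theta_n .$$

## 3 Statistical properties

In all three theorems $\alpha$ is an arbitrary positive irrational. The bandwidth is an arbitrary admissible sequence unless (2.4) is mentioned.

**Theorem 3.1** *Let $1\le p,q\le\infty$.*

*(i) Let $1/p+1/q\le1$, and assume (2.4) if $\min(p,q)=1$. If $f\in L^p$ and $g\in L^q$, then $\widehat\lambda_n$ is consistent for all phases.*

*(ii) Let $1/p+1/q>1$ and $\psi=\phi=0$. Let $\lambda_n^*$ be any estimator that is consistent whenever $f$ and $g$ are bounded. Then there are $f\in L^p$ and $g\in L^q$, with $f,g\ge1$ and $\lambda$ locally integrable, and a sequence $n_i\to\infty$, such that*

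$$\lambda_{n_i}^*(s)\to2\lambda(s)\quad\text{almost surely, for almost every } s.$$

Thus an estimator that is consistent throughout $L^p\times L^q$ exists exactly when $1/p+1/q\le1$. The assumptions of Helmers, Mangku and Zitikis (2007) on the factors place them at the endpoint $(p,q)=(1,\infty)$. When the ratio is irrational, boundedness of their long-term factor cannot be weakened to any finite moment.

The counterexample makes high harmonics of the two factors beat against each other at a particular phase. One might hope that the difficulty disappears for typical phases. For the kernel estimator it does so only in part. In the next two theorems the exceptional null set of phases may depend on $f$ and $g$.

**Theorem 3.2** *Let $1<p<\infty$.*

*(i) The estimator $\widehat\lambda_n$ is consistent for almost all phases if $f,g\in L\log L$. Under (2.4), the same holds if $f\in L^p$ and $g\in L(\log L)^{1/p}$.*

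*(ii) If $0\le b<1/p$, there are $f\in L^p$ and $g\in L(\log L)^b$, depending on $\alpha$ and $(h_n)$, with the following property. For almost all phases and almost every $s$, there is a subsequence along which $\widehat\lambda_n(s)\to_{\mathbf P}\infty$.*

Given $0\le b<1$, we may choose $p>1$ with $b<1/p$, and then $L^p\subset L(\log L)^b$. So the kernel estimator is consistent at almost all phases for all $f,g\in L(\log L)^b$ if and only if $b\ge1$. No choice of bandwidth changes this threshold, but trimming removes it.

**Theorem 3.3** *For all integrable $f$ and $g$, the estimator $\widetilde\lambda_n$ is strongly consistent for almost all phases.*

The randomization in $\widetilde\lambda_n$ is inessential. For almost every realization of $X$, the estimator converges almost surely in the auxiliary variables. Its conditional median given the data is therefore a non-randomized estimator with the same property.

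## 4 Auxiliary results

From now on we absorb $\psi$ into $f$, so that $\lambda(t)=f(t)g(\alpha t+\phi)$, and we discuss the short-term factor. Taking $T$ as the unit of time in (1.1) gives the intensity $Tg(t+\phi)f(Tt+\psi)$, which has the same form with the factors interchanged. There are then $\lfloor n/T\rfloor$ complete periods in the window and the bandwidth is $h_n/T$, which affects none of the arguments. By Fubini's theorem, a statement valid for every value of one phase and almost every value of the other holds for almost all pairs.

Put $G_n(y)=n^{-1}\sum_{j=0}^{n-1}g(y+j\alpha)$ and $g^*=\sup_nG_n$. The ergodic theorem gives $G_n\to\bar g$ almost everywhere and in $L^1$. The inequalities of Wiener (1939) state that

$$\|g^*\|_q\le C_q\|g\|_q\quad(1<q\le\infty),\qquad \|g^*\|_1\le C+C\int g\log(e+g). \tag{4.8}$$

Write $(f\otimes g)(x,y)=f(x)g(y)$. For a function $F$ on $\mathbf T^2$, let

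$$A_nF(x,y)=\frac1{2nh_n}\sum_{j=0}^{n-1}\int_{-h_n}^{h_n}F\big(x+u,\,y+\alpha(u+j)\big)\,du.$$

Set $\mu_n(s)=A_n(f\otimes g)(s,\alpha s+\phi)$. For $s\in(0,1)$ and large $n$,

$$\mathbf E[\widehat\lambda_{S,n}(s)]=\mu_n(s),\qquad \mathbf{Var}[\widehat\lambda_{S,n}(s)]=\frac{\mu_n(s)}{2nh_n}. \tag{4.9}$$

The first lemma is the domination argument of Maker (1940), applied to differentiation.

**Lemma 4.1** *Suppose that $u_n\to u$ almost everywhere on $\mathbf R$, that $\sup_n|u_n|$ is locally integrable, and that $h_n\to0$. Then, for almost every $s$,*

$$\frac1{2h_n}\int_{s-h_n}^{s+h_n}|u_n(t)-u(s)|\,dt\to0.$$

**Proof.** Let $w_m=\sup_{n\ge m}|u_n-u|$. At a common Lebesgue point $s$ of $u$ and all the $w_m$, the upper limit is at most $w_m(s)$ for every $m$. Finally, $w_m\to0$ almost everywhere. $\square$

**Lemma 4.2** *(a) For every $\phi$, $\liminf\mu_n(s)\ge f(s)\bar g$ for almost every $s$.*

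*(b) Let $f\in L^p$ and $g\in L^q$ with $1/p+1/q\le1$, and assume (2.4) if $q=1$. Then, for every $\phi$, $\mu_n(s)\to f(s)\bar g$ for almost every $s$.*

*(c) This convergence holds for almost every $\phi$ if $g\in L\log L$. It also does so if (2.4) holds, $f\in L^p$ and $g\in L(\log L)^{1/p}$, where $1<p<\infty$.*

**Proof.** The number $\mu_n(s)$ is the average of $u_n(t)=f(t)G_n(\alpha t+\phi)$ over $[s-h_n,s+h_n]$, and $u_n\to f\bar g$ almost everywhere. Lemma 4.1 applies whenever $f(t)g^*(\alpha t+\phi)$ is locally integrable. In case (b) with $q>1$, this holds for every $\phi$ by (4.8) and Hölder's inequality. When $g\in L\log L$, it holds for almost every $\phi$ by (4.8) and Fubini's theorem. Applying the case $(p,q)=(1,\infty)$ to $g\wedge M$ and letting $M\to\infty$ gives (a).

The two remaining cases assume (2.4). A change of variable then shows that, for large $n$ and all $u\ge0$,

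$$\sup_{x,y}A_n(1\otimes u)(x,y)\le C\|u\|_1. \tag{4.10}$$

For a positive integer $M$, put $g_M=g\mathbf 1\{g>M\}$. The bounded factor $g-g_M$ has been dealt with. It therefore suffices to show that $\limsup_nA_n(f\otimes g_M)(s,\alpha s+\phi)$ tends to zero as $M\to\infty$. For bounded $f$ this follows from (4.10), which completes (b).

For the last case, let $w=\log^{1/p}(e+g)$. Then

$$f\otimes g_M\le1\otimes(wg_M)+F_M,\qquad F_M(x,y)=f(x)g_M(y)\mathbf 1\{w(y)<f(x)\}.$$

By (4.10), the first term contributes at most $C\|wg_M\|_1$, which tends to zero. For the second, apply (4.8) to $g_M\mathbf 1\{w<f(x)\}$ with $x$ fixed. Since $w^p\le f(x)^{p-1}w$ on $\{w<f(x)\}$, we obtain

$$\int\sup_n\frac1n\sum_{j=0}^{n-1}F_M(x,y+j\alpha)\,dy\le Cf(x)+Cf(x)^p\|wg\|_1 .$$

The right-hand side is integrable in $x$. The averages on the left converge, for almost every $(x,y)$, to a limit not exceeding $f(x)\|g_M\|_1$. Thus, for almost every $\phi$, Lemma 4.1 applies to these averages along the line $(x,y)=(t,\alpha t+\phi)$. It gives $\lim_nA_nF_M(s,\alpha s+\phi)\le f(s)\|g_M\|_1$ for almost every $s$, and this bound also tends to zero. $\square$

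**Lemma 4.3** *We have $\Lambda(W_n)/n\to\theta$ for almost every $\phi$, and for every $\phi$ if $f\in L^p$ and $g\in L^q$ with $1/p+1/q\le1$. Whenever this convergence holds, almost surely $\widehat\theta_n\to\theta$ and $\widehat\ell_k\to\ell_{g/\bar g}$ uniformly.*

**Proof.** We have $\Lambda(W_n)/n=\int_0^1f(t)G_n(\alpha t+\phi)\,dt$. This is the ergodic average, under rotation by $\alpha$, of the integrable function $\phi\mapsto\int_0^1f(t)g(\alpha t+\phi)\,dt$. So it tends to $\theta$ for almost every $\phi$. When $1/p+1/q\le1$, convergence for every $\phi$ follows from (4.8) and dominated convergence if $q>1$, and from $\|G_n-\bar g\|_1\to0$ if $q=1$. The strong law for the Poisson process then gives $\widehat\theta_n\to\theta$.

The image of the measure $n^{-1}\lambda(t)\,dt$ on $W_n$ under $t\mapsto\alpha t\bmod1$ has density

$$\gamma_n(y)=g(y+\phi)\,\frac1{\alpha n}\sum_{0\le i<\alpha n-y}f\Big(\frac{y+i}\alpha\Big),\qquad 0\le y<1.$$

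By the ergodic theorem for rotation by $1/\alpha$, it tends almost everywhere to $\bar fg(y+\phi)$. Its integral tends to $\theta$, so Scheffé's lemma gives convergence in $L^1$. Averaging over $2^k$ equal bins is an $L^1$ contraction that converges strongly to the identity. Hence the bin averages of $\gamma_{8^k}$ have the same limit.

These bin averages are the expectation of the step function whose height in each bin is $4^{-k}$ times the number of observed values there. By the Cauchy–Schwarz inequality, the expected $L^1$ distance of this step function from its expectation is at most

$$8^{-k}\big(2^k\Lambda(W_{8^k})\big)^{1/2}=\mathcal O(2^{-k}).$$

This is summable, so the normalized histogram tends almost surely to $g(\cdot+\phi)/\bar g$ in $L^1$. Lorenz curves are invariant under translation and satisfy $|\ell_u-\ell_{u'}|\le\|u-u'\|_1$, which gives the last assertion. $\square$

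The next lemma describes the beats behind Theorem 3.1(ii). Since $\alpha$ is irrational, for every real $\omega$ there is a sequence of pairs of positive integers $(k,l)$ with $k\to\infty$ and $l\alpha-k\to\omega$.

**Lemma 4.4** *(a) Along such a sequence, for bounded Borel functions $U,V$ on $\mathbf T$,*

$$U(kt)V(l\alpha t)\to\int_{\mathbf T}U(z)V(z+\omega t)\,dz$$

*in the weak-star topology of $L^\infty(\mathbf R)$.*

*(b) Suppose that uniformly bounded intensities converge weak-star to $\kappa$. Then the expectation of any bounded measurable function of the process in $W_n$ converges to its expectation under $\kappa$.*

**Proof.** Write $\mathrm e(z)=e^{2\pi iz}$. For $U(z)=\mathrm e(az)$ and $V(z)=\mathrm e(bz)$, the product has frequency $(a+b)k+b(l\alpha-k)$. Its weak-star limit is $\mathrm e(b\omega t)$ if $a+b=0$ and zero otherwise, as claimed.

For general $U,V$ it suffices to test against indicators of bounded intervals. On such an interval, the $L^2$ norm of $t\mapsto U(rt)$ is at most $C\|U\|_2$, uniformly in real $r\ge1$. Approximating $U$ and $V$ in $L^2$ by trigonometric polynomials and using the Cauchy–Schwarz inequality proves (a).

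For (b), the expectation of a bounded function $\Psi$ under $\kappa$ is

$$\exp\Big(-\int_{W_n}\kappa\Big)\sum_{r\ge0}\frac1{r!}\int_{W_n^r}\Psi(\{t_1,\dots,t_r\})\prod_{j\le r}\kappa(t_j)\,dt .$$

Each integral is continuous under bounded weak-star convergence, because products of functions of one variable span a dense subspace of $L^1(W_n^r)$. The series is dominated by a fixed exponential series. $\square$

The last lemma packs many beats into a single pair of factors, so that the kernel estimator meets them one at a time.

**Lemma 4.5** *For all positive integers $D,d,n_0$ there are continuous probability densities $f_0\le D$ and $g_0\le D^d$ on $\mathbf T$ such that*

$$\sup_{n\ge n_0}A_n(f_0\otimes g_0)\ge D/4$$

*outside a subset of $\mathbf T^2$ of measure at most $3D/d$.*

**Proof.** The operator $A_n$ multiplies the character $\mathrm e(ax+by)$ by $H_n(a+b\alpha)$, where

$$H_n(\omega)=\frac{\sin2\pi h_n\omega}{2\pi h_n\omega}\cdot\frac1n\sum_{j=0}^{n-1}\mathrm e(j\omega).$$

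Each $H_n$ is continuous and vanishes at infinity. For fixed $\omega$, $H_n(\omega)\to\mathbf 1\{\omega\in\mathbf Z\}$ as $n\to\infty$.

Put $\delta=D^{-d}/12$ and $\Omega_0=(0,1)$. For $j=1,\dots,d$ we choose integers $r_j>D\sum_{i<j}r_i$ and $n_j\ge n_0$, and nonempty open intervals $\Omega_j\subset\Omega_{j-1}$, such that

$$\Big|H_{n_t}\Big(\sum_{i\le j}a_i(\omega+r_i\alpha)\Big)-\mathbf 1\{a_i=0\text{ for all }i\ne t\}\Big|<\delta \tag{4.11}$$

for all $\omega\in\Omega_j$, all $1\le t\le j$, and all integers $a_1,\dots,a_j\in[-D,D]$.

Suppose that this has been done up to $j-1$. There are arbitrarily large integers $r_j$ for which $\omega^*+r_j\alpha\in\mathbf Z$ for some $\omega^*\in\Omega_{j-1}$. For $t<j$, inequality (4.11) holds on $\Omega_{j-1}$ by induction if $a_j=0$. It also holds there if $a_j\ne0$ and $r_j$ is large, because $H_{n_t}$ vanishes at infinity. Fix such an $r_j$.

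At $\omega=\omega^*$, the argument in (4.11) is congruent modulo one to $\alpha\sum_{i<j}a_i(r_i-r_j)$. Since $|\sum_{i<j}a_ir_i|<r_j$, the integer multiplying $\alpha$ can vanish only if $\sum_{i<j}a_ir_i=0$. By the growth of the $r_i$, this forces $a_i=0$ for all $i<j$. Hence (4.11) holds for $t=j$ at $\omega^*$ once $n_j$ is large. By continuity, all these finitely many inequalities hold on an interval $\Omega_j$ around $\omega^*$. This completes the induction.

Let $K(z)=\sum_{|a|<D}(1-|a|/D)\,\mathrm e(az)$ be the Fejér kernel, a probability density bounded by $D$. Choose large positive integers $k,l$ with $\omega=l\alpha-k\in\Omega_d$, and put

$$l_i=l+r_i,\qquad f_0(x)=K(kx),\qquad g_0(y)=\prod_{i=1}^dK(l_iy).$$

If $l>D\sum r_i$, then $\sum a_il_i=0$ with $|a_i|\le D$ forces all $a_i=0$. Hence $\int g_0=1$.

Expand $f_0\otimes g_0$ in the characters $\mathrm e(a_0kx+\sum_{i\ge1}a_il_iy)$. The coefficients are nonnegative and sum to $D^{d+1}$. The operator $A_{n_t}$ multiplies such a character by $H_{n_t}$ evaluated at

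$$k\sum_{i=0}^da_i+\sum_{i=1}^da_i(\omega+r_i\alpha).$$

If $\sum_{i=0}^da_i\ne0$, this multiplier has modulus below $\delta$ once $k$ is large. Otherwise (4.11) applies. Therefore, uniformly in $x$ and $y$,

$$\Big|A_{n_t}(f_0\otimes g_0)(x,y)-\sum_{|a|<D}(1-|a|/D)^2\,\mathrm e\big(a(l_ty-kx)\big)\Big|\le\frac D{12}.$$

We have $\sum_{|a|<D}(1-|a|/D)^2\ge2D/3$. Thus the sum in this display is at least $D/3$ on the set $E_t=\{\|l_ty-kx\|\le1/(6D)\}$, and so $A_{n_t}(f_0\otimes g_0)\ge D/4$ there.

Each $E_t$ has measure $1/(3D)$. These sets are pairwise independent, because the integer vectors $(-k,l_t)$ are pairwise linearly independent. By Chebyshev's inequality, the complement of their union has measure at most $3D/d$. $\square$

## 5 Proofs

**Proof of Theorem 3.1** By Lemma 4.2(b) and (4.9), $\widehat\lambda_{S,n}(s)\to_{\mathbf P}f(s)\bar g$ for almost every $s$. Interchanging the factors gives $\widehat\lambda_{L,n}(s)\to_{\mathbf P}g(\alpha s+\phi)\bar f$. Together with Lemma 4.3, this proves (i).

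For (ii), note that $p$ and $q$ are finite. Let $\nu$ be the standard normal distribution. For an intensity $\kappa$ and a function $v$, put

$$\Delta_n(\kappa,v)=\mathbf E_\kappa\int\big(|\lambda_n^*(s)-v(s)|\wedge1\big)\,\nu(ds).$$

Coupling two Poisson processes through their common intensity $\kappa\wedge\kappa'$ shows that

$$|\Delta_n(\kappa,v)-\Delta_n(\kappa',v)|\le\int_0^n|\kappa-\kappa'|. \tag{5.12}$$

We construct bounded functions $1=f_0\le f_1\le\cdots$ and $1=g_0\le g_1\le\cdots$, and integers $1=n_0<n_1<\cdots$. With $\lambda_i(t)=f_i(t)g_i(\alpha t)$, we require each of

$$\|f_i-f_{i-1}\|_p,\quad\|g_i-g_{i-1}\|_q,\quad\int_{-n_{i-1}}^{n_{i-1}}(\lambda_i-\lambda_{i-1}),\quad\Delta_{n_i}(\lambda_i,2\lambda_{i-1}) \tag{5.13}$$

to be less than $2^{-i}$.

Given stage $i-1$, put $m=n_{i-1}$ and $\chi(t)=\min\{(t-m)^+,1\}$. The intensity $2\lambda_{i-1}$ has bounded factors, so the estimator is consistent for it. On $[0,\infty)$, the intensities $(1+\chi)\lambda_{i-1}$ and $2\lambda_{i-1}$ lie between positive constants and differ only on a bounded interval. Their Poisson laws on this half-line are therefore equivalent, and convergence in probability passes from one to the other. Consequently we can choose $n=n_i>m$ with

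$$\Delta_n\big((1+\chi)\lambda_{i-1},2\lambda_{i-1}\big)<2^{-i-1}.$$

Since $1/p+1/q>1$, there are positive $a<1/p$ and $b<1/q$ with $a+b=1$. For $0<\omega<1/(n+m+1)$, define on $\mathbf T$

$$U=\omega^{-a}\mathbf 1_{[0,\omega)},\qquad V=\omega^{-b}\mathbf 1_{[\omega(m+1),\,\omega(n+1))}.$$

For positive integers $k,l$, set

$$f_i(x)=f_{i-1}(x)\big(1+U(kx)\big),\qquad g_i(y)=g_{i-1}(y)\big(1+V(ly)\big).$$

As $\omega\to0$, the first two quantities in (5.13) are $\mathcal O(\omega^{1/p-a})$ and $\mathcal O(\omega^{1/q-b})$, uniformly in $k$ and $l$. For $-m\le t\le n$,

$$\int_{\mathbf T}U(z)V(z+\omega t)\,dz=\big|[t,t+1)\cap[m+1,n+1)\big|=\chi(t).$$

By Lemma 4.4(a), as $k\to\infty$ and $l\alpha-k\to\omega$, the uniformly bounded functions $\lambda_i$ converge weak-star on $[-m,n]$ to

$$\big(1+\chi+\omega^b+(n-m)\omega^a\big)\lambda_{i-1}.$$

First fix $\omega$ small, and then take $(k,l)$ far along the sequence. The third bound in (5.13) follows because $\chi=0$ on $[-m,m]$. The fourth follows from (5.12) and Lemma 4.4(b). This completes the construction.

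The monotone limits $f$ and $g$ belong to $L^p$ and $L^q$; we set them equal to one on the null sets where they are infinite. We have $\int_{-n_i}^{n_i}(\lambda-\lambda_i)\le2^{-i}$, so $\lambda$ is locally integrable. By (5.12), $\Delta_{n_i}(\lambda,2\lambda_{i-1})\le2^{1-i}$. These bounds are summable, so $\lambda_{n_i}^*(s)-2\lambda_{i-1}(s)\to0$ almost surely for almost every $s$. Since $\lambda_{i-1}\uparrow\lambda$ almost everywhere, (ii) follows. $\square$

**Proof of Theorem 3.2** Part (i) follows from Lemma 4.2(c), equation (4.9) and Lemma 4.3. When the factors are interchanged in the second assertion, we use $L^p\subset L\log L$.

For (ii), let $i\ge1$ and apply Lemma 4.5 with $n_0=i$ and $d=3\cdot2^iD$. Put $\Gamma=\log(e+D^d)$ and

$$u_i=2^{-i}D^{1/p-1}f_0,\qquad v_i=2^{-i}\Gamma^{-b}g_0.$$

Then $\|u_i\|_p\le2^{-i}$ and $\int v_i\log^b(e+v_i)\le2^{-i}$. Outside a set of measure at most $2^{-i}$,

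$$\sup_{n\ge i}A_n(u_i\otimes v_i)\ge4^{-i-1}D^{1/p}\Gamma^{-b}.$$

For fixed $i$ we have $\Gamma=\mathcal O(D\log D)$. Since $b<1/p$, we can choose $D$ so that the right-hand side exceeds $i$.

Let $f=\max(1,\sup_iu_i)$ and $g=\max(1,\sup_iv_i)$. Then $f\in L^p$ and $g\in L(\log L)^b$. By the Borel–Cantelli lemma, $\limsup_nA_n(f\otimes g)=\infty$ almost everywhere on $\mathbf T^2$.

With both phases restored, the mean in (4.9) is $A_n(f\otimes g)(s+\psi,\alpha s+\phi)$. For almost all phases and almost every $s\in(0,1)$, it therefore tends to infinity along a subsequence. By (4.9) and Chebyshev's inequality, $\widehat\lambda_{S,n}(s)\to_{\mathbf P}\infty$ along that subsequence. Periodicity extends this to almost every real $s$.

Lemma 4.2(a) and (4.9), with the factors interchanged, give $\mathbf P[\widehat\lambda_{L,n}(s)\ge1/2]\to1$ for almost every $s$. Lemma 4.3 gives $\widehat\theta_n\to\theta<\infty$ for almost all phases. Substitution in (2.3) proves (ii). $\square$

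**Proof of Theorem 3.3** Moving a constant from one factor to the other, assume that $\bar g=1$, and write $\ell=\ell_g$. Take $s\in[0,1)$ and $\phi\in\mathbf T$ to be uniform, independent of each other and of the blocks. Given these, generate the labelled process on the whole line. The intensity, the labelled process and the blocks are then jointly stationary under integer shifts, and so are the deleted sets built from them. The variable $s$ is independent of all these objects.

By Fubini's theorem, symmetry and Lemma 4.3, it suffices to show that $\widetilde f_k(s)\to f(s)$ almost surely on this probability space.

*Step 1: the noise.* Let $R$ be the cell of level $k$ containing $s+j$, for a fixed integer $j$, and let $V=R\setminus B_{k-1}^{c,m}$. Condition on $s$, $\phi$, the blocks and $X_1,\dots,X_{k-1}$. Then $V$ is fixed, and $X_k(V)$ has mean $\Lambda(V)$ and variance $2^k\Lambda(V)$. Since $\mathbf E[\Lambda(R)]=4^k\bar f$, Chebyshev's inequality gives

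$$\mathbf P\big[|X_k(V)-\Lambda(V)|>\epsilon4^k\big]\le\epsilon^{-2}2^{-k}\bar f. \tag{5.14}$$

There are at most $k^2$ sets to consider in (2.7). By the Borel–Cantelli lemma, almost surely $4^{-k}|X_k(V)-\Lambda(V)|\to0$ uniformly over them.

*Step 2: the lower bound.* The curve $\ell$ is continuous and nondecreasing, $\ell(1)=1$, and

$$\ell(v)=\sup_{M\in\mathbf Q,\ M>0}\Big\{\int(g\wedge M)-M(1-v)\Big\}. \tag{5.15}$$

Indeed, each expression in braces is at most $\int_Ag$ when $|A|=v$. Equality is approached when $A$ carries the lowest values of $g$ and $M$ approaches a $v$-quantile of $g$.

Write $R_k(s)=I_k+J_k$. The block $J_k$ does not depend on $s$, and consists of $8^k$ consecutive integers in $[0,2\cdot8^k)$. Taking the difference of two ergodic sums shows that, for almost every $t$,

$$8^{-k}\sum_{j\in J_k}(g\wedge M)\big(\alpha(t+j)+\phi\big)\to\int(g\wedge M).$$

Apply Lemma 4.1 to these bounded functions with bandwidth $2^{-k}$, and apply Lebesgue's differentiation theorem to $f$. Almost surely, for every rational $M>0$,

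$$4^{-k}\int_{R_k(s)}(g\wedge M)(\alpha t+\phi)\,dt\to\int(g\wedge M),\qquad 2^k\int_{I_k}|f-f(s)|\to0.$$

Hence, uniformly over Borel sets $V\subset R_k(s)$, with $v=4^{-k}|V|$,

$$\begin{aligned}
4^{-k}\Lambda(V)&\ge f(s)\,4^{-k}\int_V(g\wedge M)(\alpha t+\phi)\,dt-M2^k\int_{I_k}|f-f(s)|\\
&\ge f(s)\Big(\int(g\wedge M)-M(1-v)\Big)-o(1).
\end{aligned}$$

By Dini's theorem, finitely many values of $M$ approximate the supremum in (5.15) uniformly in $v$ to any given accuracy. Thus $4^{-k}\Lambda(V)\ge f(s)\ell(v)-o(1)$ uniformly in $V$. We now use Step 1, Lemma 4.3 and the lower bound $1/2$ on the denominators in (2.7), and obtain $\liminf\widetilde f_k(s)\ge f(s)$ almost surely.

*Step 3: few cells are flagged.* Fix positive rationals $c,\epsilon$ with $c>4\epsilon$. Fix $\eta\in(0,1/2)$ so small that $\ell(1-2\eta)>1/2$. Let $f_m$ be obtained by averaging $f$ over the dyadic intervals of length $2^{-m}$, and put

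$$Y=\{x\in[0,1):f_m(x)\le c-3\epsilon\}.$$

Choose a continuous probability density $g_0$ close to $g$ in $L^1$, and then $m$ large, so that:

1. $\|f\otimes g-f_m\otimes g_0\|_1\le\epsilon\eta^2/2$;
2. $8^{-k}\sum_{j=0}^{8^k-1}g_0(y+j\alpha)\le1+\epsilon/c$ for all $y$ and all $k\ge m$;
3. $\epsilon^{-2}\bar f\sum_{k\ge m}2^{-k}\le\eta^2/2$;
4. $|\{f<c-4\epsilon\}\setminus Y|\le\eta$.

The second requirement can be met because the ergodic averages of a continuous function under an irrational rotation converge uniformly. Write $B_k=B_k^{c,m}$ and

$$\rho(t)=|\lambda(t)-f_m(t)g_0(\alpha t+\phi)|.$$

For $k\ge m$, let $R$ be the cell of level $k$ containing $s$, and let $V=R\setminus B_{k-1}$. If $s\in Y$, requirement 2 gives

$$\Lambda(V)\le(c-2\epsilon)4^k+\int_V\rho.$$

If $R$ is also flagged, then by (2.5) either $X_k(V)-\Lambda(V)>\epsilon4^k$ or $\int_V\rho>\epsilon4^k$. Moreover, for a flagged cell, $V=R\cap(B_k\setminus B_{k-1})$. Put $\pi_k=\mathbf P[s\in Y,\ R\text{ is flagged}]$. By (5.14) and Markov's inequality,

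$$\pi_k\le\epsilon^{-2}2^{-k}\bar f+\epsilon^{-1}\,\mathbf E\Big[4^{-k}\int_R\rho\,\mathbf 1_{B_k\setminus B_{k-1}}\Big].$$

Let $Z_j=\int_j^{j+1}\rho\,\mathbf 1_{B_k\setminus B_{k-1}}$, and write $i\sim j$ when $i$ and $j$ lie in the same block of level $k$. Integrating over $s$ and then using stationarity, we find that the last expectation equals

$$8^{-k}\sum_j\mathbf E\big[\mathbf 1\{j\sim0\}Z_j\big]=8^{-k}\sum_j\mathbf E\big[\mathbf 1\{0\sim-j\}Z_0\big]=\mathbf E[Z_0].$$

The sets $B_k\setminus B_{k-1}$ are disjoint, so the mass of $\rho$ is counted at most once when we sum over levels. By requirements 1 and 3,

$$\sum_{k\ge m}\pi_k\le\frac{\eta^2}2+\epsilon^{-1}\,\mathbf E\int_0^1\rho\le\eta^2. \tag{5.16}$$

*Step 4: the upper bound.* By stationarity, $\pi_k$ is also the probability that $s\in Y$ and $R_k(s)$ is flagged. By (5.16), this happens for some $k\ge m$ with probability at most $\eta^2$.

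Let $B=\bigcup_kB_k$. The sequence $\mathbf 1\{s\in Y,\ s+j\in B\}$, $j\ge0$, is stationary, and by (5.16) its mean is at most $\eta^2$. By the ergodic theorem, its averages converge almost surely to a variable $\beta$ with $\mathbf E[\beta]\le\eta^2$. In particular, $\mathbf P[\beta>\eta]\le\eta$.

Combine these bounds with requirement 4. Outside an event of probability at most $3\eta$, the inequality $f(s)<c-4\epsilon$ implies that $s\in Y$, that no $R_k(s)$ with $k\ge m$ is flagged, and that $\beta\le\eta$. In that case the sets $V_k=R_k(s)\setminus B_{k-1}$ satisfy

$$X_k(V_k)\le c\,4^k,\qquad\liminf_k4^{-k}|V_k|\ge1-2\eta.$$

The second inequality follows from (2.6) and $J_k\subset[0,2\cdot8^k)$. By Lemma 4.3, $V_k$ qualifies in (2.7) for all large $k$, and

$$\limsup_k\widetilde f_k(s)\le c/\ell(1-2\eta).$$

Letting $\eta\to0$ shows that $\limsup\widetilde f_k(s)\le c$ almost surely on the event $\{f(s)<c-4\epsilon\}$. Since $c$ and $\epsilon$ range over a countable set, $\limsup\widetilde f_k(s)\le f(s)$ almost surely. Together with Step 2, this proves the theorem. $\square$
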